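\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Pb}{\overline{\mathbb P}}
\newcommand{\cO}{\mathcal O}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Minimax Error Bounds for Network Stochastic Differential Equations on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network stochastic differential equation places a diffusion at each of the $d$ nodes of a directed graph $G$ and couples the drifts along the edges. Iafrate and Iacus bounded the squared error of the quasi-likelihood estimator by a multiple of $|G|/T$, where $|G|$ counts nodes and edges and $T$ is the observation time. Their theorem assumes almost sure curvature of the random contrast, and it applies beyond a sample size that depends on the graph.
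We obtain two results. \textit{i) Upper bound}: for every graph, every $T\ge1$ and every sampling step $\Delta\le1/2$, all moments of the squared error are of order $|G|/T+d\Delta^2$, with constants free of $d$. Mixing and identifiability are required only one edge at a time, and no curvature of the contrast is assumed. Drift and volatility may be nonlinear in the state and in the parameters. The momentum parameters enter the loss with explicit weights.
\textit{ii) Optimal rate}: removing hubs from the contrast replaces $|G|$ by $|G|_T=\min_S\{|G-S|+T|S|\}$, which can be smaller by a power of $d$. For a class containing linear and Hopfield networks, we show that the minimax risk is of order $|G|_T/T$ on every single graph when $T\Delta^2\le1$.
\end{abstract}

\section{Introduction}

A graph makes a large time series tractable by specifying which components may act on which. In discrete time the basic example is the network autoregression of \cite{nar}, a model of the form
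\[
Y_t=QY_{t-1}+\varepsilon_t
\]
in which the adjacency matrix prescribes the zeros of $Q$. Zheng and Cheng \cite{zc} gave finite-sample bounds for least squares under such restrictions, for sample sizes at least of the order of the number of free parameters. A continuous-time counterpart is the graph Ornstein--Uhlenbeck process of \cite{cv}.

Iafrate and Iacus \cite{ii} introduced the nonlinear network stochastic differential equation (N-SDE)
\begin{equation}\label{eq:model}
\de X^i_t=\Big(b_{ii}(X^i_t,\beta_{ii})+\sum_{j\in N_i}b_{ij}(X^i_t,X^j_t,\beta_{ij})\Big)\de t+\sigma_i(X^i_t,\alpha_i)\de W^i_t,
\qquad i=1,\dots,d.
\end{equation}
They call $b_{ii}$ the momentum effect and the sum the network effect. The process is observed with step $\Delta$ up to time $T=n\Delta$. Suppose that there are at most $K|G|$ parameters, that $|G|/T\le\epsilon$ eventually, and that $n\Delta^2\to0$. Their main result \cite[Theorem 2]{ii} states that, for $n>n_0(d,\epsilon)$, the quasi-likelihood estimator satisfies
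\begin{equation}\label{eq:old}
|\hat\theta-\theta^0|^2\le 4\xi_n^2\mu^{-2}K\epsilon
\quad\text{with probability at least }1-C_L/r^L .
\end{equation}
The quantities $\xi_n$ and $\mu$ come from an assumption, $\mathbf C(r)$, which bounds the scaled score from above and the scaled Hessian from below, almost surely. The constant $C_L$ comes from the fixed-dimensional theory of \cite{yoshida}, so its dependence on $d$ is not controlled. Bounds of a similar kind appear in \cite{enet}.

A second line of work studies the Lasso for
\[
\de X_t=-b_\theta(X_t)\de t+\de W_t .
\]
Cio\l ek, Marushkevych and Podolskij \cite{cmp} treat continuous observations, assuming a strongly monotone drift and a lower bound on the full information matrix. Amorino, Pina and Podolskij \cite{app} treat discrete observations and drifts linear in $\theta$. In their general result the discretization error is negligible when $s^2dn\Delta^2\to0$, where $s$ is the sparsity. For L\'evy-driven Ornstein--Uhlenbeck processes, Dexheimer and Jeszka \cite{dj} obtain a discretization term $d^2\Delta^2$. These papers allow an unknown support. Here, as in \eqref{eq:old}, the graph is known.

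\paragraph{Open questions and main contributions.}
\begin{enumerate}
\item[(i)] \textit{Curvature is assumed.} An almost sure lower bound on the Hessian is very restrictive. For a stationary scalar Ornstein--Uhlenbeck process, the scaled Hessian in the drift parameter is proportional to $n^{-1}\sum_kX_{k\Delta}^2$. This falls below any $\mu>0$ with positive probability.

\item[] \textit{Our contribution: curvature from single edges.} We derive the curvature from the identifiability of each interaction function separately. The independent noises prevent different edges from cancelling one another, however many of them meet at a node.

\item[(ii)] \textit{The horizon depends on the network.} The bound \eqref{eq:old} gives no guarantee at a specified sample size, and it is stated for $T$ large relative to $|G|$.

\item[] \textit{Our contribution: a bound for all $d$, $T$ and $\Delta$.} Theorem~\ref{thm:upper} gives the order $|G|/T+d\Delta^2$, with no logarithmic factor and with constants free of the graph. Discretization is negligible as soon as $n\Delta^3\le1$. Neither stationarity nor monotonicity of the drift is needed.

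\item[(iii)] \textit{The optimal dependence on the graph is unknown.} It is not clear that counting edges measures the difficulty of the problem.

\item[] \textit{Our contribution: the minimax rate of every graph.} The right quantity is
\begin{equation}\label{eq:GT}
|G|_T=\min_{S\subset V}\big\{|G-S|+T|S|\big\},
\end{equation}
where $G-S$ is the graph left after deleting the nodes in $S$. The quasi-likelihood of $G-S$ attains the rate $|G|_T/T$. Theorem~\ref{thm:lower} shows that no estimator does better, on any graph.
\end{enumerate}

Several tools are borrowed. Our curvature bound follows the block martingale small-ball scheme of Simchowitz et al.\ \cite{sim}. The new step is a coupling that supplies the small-ball estimate for nonlinear networks of unbounded degree. We discretize the parameter by random rounding, as Livshyts \cite{liv} does for random matrices, and we control the noise by an offset inequality in the spirit of \cite{lrs,zsm}. The lower bound uses the van Trees method \cite{gl}, which Djehiche and Mazhar \cite{dm} applied with a prior on the full operator norm ball. Determinantal densities with small Fisher information on sections of that ball appear in discrepancy theory, in work of Akbas and Sra \cite{as}; see also \cite{ercan}. For sections defined by a graph we bound the information through an exact Beta law.

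Section~\ref{sec:model} sets out the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:concl} concludes. All proofs are in Section~\ref{sec:proofs}.

\section{Network SDEs}\label{sec:model}

\paragraph{Model.}
Let $G=(V,E)$ be a directed graph without loops on $V=\{1,\dots,d\}$. Put $N_i=\{j:(i,j)\in E\}$, $\bar E=E\cup\{(i,i):i\in V\}$ and $|G|=|\bar E|$. The process $X$ solves \eqref{eq:model}, where $W$ is a standard $d$-dimensional $(\mathcal F_t)$-Brownian motion. We write $b_i(x,\beta)$ for the whole drift of node $i$, and set $b=(b_i)_i$, $\sigma=\operatorname{diag}(\sigma_i)$ and $a_i=\sigma_i^2$. Also $x^{ij}=(x_i,x_j)$ for $i\ne j$, and $x^{ii}=x_i$. The symbol $\partial_yb_{ij}$ denotes the derivative in the state of the neighbor. The norm $|\cdot|$ is Euclidean, for matrices too, and $\|\cdot\|_q$ is the norm of $L^q(P)$.

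Fix $M\ge1$. Each block $\alpha_i$ or $\beta_{ij}$ ranges over a closed box of dimension at most $M$, with side lengths in $[1/M,M]$. The parameter space is $\Theta=\Theta^\alpha\times\Theta^\beta$, where the two factors are arbitrary compact subsets of the products of these boxes. A parameter shared by several functions is entered once for each of them, with equality constraints in $\Theta$. This can only increase the Euclidean error. The true value $\theta^0=(\alpha^0,\beta^0)\in\Theta$ may lie on the boundary. An omitted parameter is the true one, and $\mathcal A$ is the generator of $X$.

We observe $X_{t_k}$ at $t_k=k\Delta$, $0\le k\le n$. Throughout, $T=n\Delta\ge1$ and $\Delta\le1/2$. Sums over $k$ run from $0$ to $n-1$, and
\[
\Pn f=\frac1n\sum_kf(X_{t_k}),\qquad \Pb f=\E\,\Pn f .
\]

\paragraph{Assumptions.}
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} (Lipschitz drift) $|b(x,\beta)-b(x',\beta)|\le M|x-x'|$ for all $x,x'\in\mathbb R^d$ and $\beta\in\Theta^\beta$.

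\item\label{A2} (Smoothness) The functions $\sigma_i,b_{ii},b_{ij},\partial_yb_{ij}$ are $C^2$ in the state $z\in\mathbb R$ or $\mathbb R^2$ and the parameter jointly. They and their derivatives up to order two are bounded by $M(1+|z|)^M$. Moreover $\partial_\beta\partial_yb_{ij}$ is bounded by $M$ and is $M$-Lipschitz in $z$.

\item\label{A3} (Volatility) $1/M\le\sigma_i\le M$ and $|\partial_x\sigma_i|,|\partial_\alpha\sigma_i|\le M$.

\item\label{A4} (Mixing of pairs) For $(i,j)\in\bar E$ and $t,u\ge0$,
\[
|P(A\cap A')-P(A)P(A')|\le Me^{-u/M}
\]
whenever $A$ is determined by $(X^{ij}_s)_{s\le t}$ and $A'$ by $(X^{ij}_s)_{s\ge t+u}$.

\item\label{A5} (Moments) There are constants $M_q$ such that, for all $q\ge1$, $i$ and $t$,
\[
\|X^i_t\|_q+\|b_i(X_t)\|_q+\|\mathcal Ab_i(X_t)\|_q\le M_q .
\]

\item\label{A6} (Identifiability of single functions) If $\varphi$ is one of $a_i$, $b_{ii}$, $\partial_yb_{ij}$, and $\vartheta$ is any point of its parameter box, then
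\[
\Pb\big(\varphi(\cdot,\vartheta)-\varphi(\cdot,\vartheta^0)\big)^2\ge M^{-1}|\vartheta-\vartheta^0|^2 .
\]
\end{enumerate}
When nodes are deleted from the contrast, and only then, we also use a normalization:
\begin{enumerate}
\item[(\textbf N)] $b_{ij}(x,0,\beta^0_{ij})=0$ for all $(i,j)\in E$ and $x\in\mathbb R$.
\end{enumerate}
Positive constants $c,C$ depend only on $M$, on $(M_q)$ and on any parameters shown as subscripts. They never depend on $G$, $d$, $n$ or $\Delta$.

\paragraph{Discussion of the assumptions.}
These conditions are quantitative counterparts of those in \cite{ii}. We ask for more in four respects: bounded volatility, parameter blocks of bounded dimension, additional bounds on derivatives, and identifiability of each function on its own. We drop $\mathbf C(r)$, the graph scaling condition and the condition $n\Delta^2\to0$, and we need mixing only for pairs of adjacent nodes. Each inequality in \ref{A6} involves at most two nodes and $M$ parameters. For bounded in-degrees, the last two bounds in \ref{A5} follow from the first.

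A momentum parameter can be partly confounded with the incoming edges, just as an intercept is confounded with uncentered covariates. We measure this by
\[
\lambda_{ij}=\sup_{\vartheta,\vartheta'}\big|\Pb\big[\partial_\beta b_{ii}(\cdot,\vartheta)\,\partial_\beta b_{ij}(\cdot,\vartheta')^\top\big]\big|,\qquad
\Lambda_i=1+\sum_{j\in N_i}\lambda_{ij}^2,\qquad \Lambda=\max_i\Lambda_i .
\]
We make no assumption on these numbers. Since $\lambda_{ij}\le C$, we always have $\Lambda_i\le C(1+|N_i|)$. In the next example $\Lambda$ is bounded whatever the degrees.

\begin{example}[Linear and Hopfield networks]\label{ex:hop}
Let $\phi$ and $\psi$ be smooth, with bounded derivatives of every positive order. Let $\phi$ be odd with $0<\phi'\le1$, and let $\psi$ be even with $1\le\psi\le2$ and $|\psi'|\le1$. Consider
\begin{equation}\label{eq:hop}
\de X^i_t=\Big(-2X^i_t+\sum_jB_{ij}\phi(X^j_t)\Big)\de t+\alpha_i\psi(X^i_t)\de W^i_t,\qquad X_0=0,
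\end{equation}
with $\alpha\in[1/2,1]^d$ and
\[
B\in\mathcal B(G)=\{B:\ B_{ij}=0\text{ for }(i,j)\notin\bar E,\ \|B\|_{\rm op}\le1\}.
\]
The choice $\phi(x)=x$ gives linear effects, and $\phi=\tanh$ gives a Hopfield network.
\end{example}

\begin{proposition}\label{prop:ex}
For every graph and every true parameter, model \eqref{eq:hop} satisfies \ref{A1}--\ref{A6} and \textup{(\textbf N)}, with constants depending only on $\phi$ and $\psi$. Moreover $\Lambda\le17$.
\end{proposition}

\section{Inference under a Known Graph of Any Size}\label{sec:upper}

For $S\subset V$ and $i\notin S$, let $b^S_i=b_{ii}+\sum_{j\in N_i\setminus S}b_{ij}$. The quasi-likelihood contrast of $G-S$ is $\ell^S=\sum_{i\notin S}\ell_i$, where
\[
\ell_i(\alpha_i,\beta)=\frac12\sum_k\bigg\{\frac{\big(X^i_{t_{k+1}}-X^i_{t_k}-\Delta\, b_i^S(X_{t_k},\beta)\big)^2}{\Delta\,a_i(X^i_{t_k},\alpha_i)}+\log a_i(X^i_{t_k},\alpha_i)\bigg\}.
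\]
Let $\hat\theta^S=(\hat\alpha^S,\hat\beta^S)$ be any measurable minimizer of $\ell^S$ over $\Theta$. Blocks that do not appear in $\ell^S$ may take any values compatible with $\Theta$. For $S=\emptyset$ this is the ordinary quasi-likelihood estimator $\hat\theta$. We use the loss
\[
\mathcal R(\theta)=\sum_{i\in V}\mathcal R_i(\theta),\qquad
\mathcal R_i(\theta)=|\alpha_i-\alpha^0_i|^2+\frac{|\beta_{ii}-\beta^0_{ii}|^2}{\Lambda_i}+\sum_{j\in N_i}|\beta_{ij}-\beta^0_{ij}|^2 .
\]
Note that $|\theta-\theta^0|^2\le\Lambda\,\mathcal R(\theta)$.

\begin{theorem}\label{thm:upper}
Assume \ref{A1}--\ref{A6}. Let $S\subset V$ be deterministic, and assume \textup{(\textbf N)} if $S\neq\emptyset$. Then, for all $T\ge1$, $\Delta\le1/2$ and $q\ge1$,
\begin{align}
\big\|\mathcal R(\hat\theta^S)\big\|_q&\le C_q\Big(\frac{|G-S|}{T}+|S|+d\Delta^2\Big),\label{eq:main}\\
\big\||\hat\alpha^S-\alpha^0|^2\big\|_q&\le C_q\Big(\frac{|G-S|}{n}+|S|+d\Delta^2+\frac d{T^{M}}\Big).\label{eq:alpha}
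\end{align}
If $\Theta$ is a product over the nodes $i$ of sets constraining $(\alpha_i,(\beta_{ij})_j)$, then also, for each $i$,
\begin{equation}\label{eq:node}
\|\mathcal R_i(\hat\theta)\|_q\le C_q\Big(\frac{1+|N_i|}T+\Delta^2\Big).
\end{equation}
\end{theorem}

Markov's inequality turns this into a statement of the same form as \eqref{eq:old}.

\begin{corollary}\label{cor}
Assume \ref{A1}--\ref{A6}. For all $L\ge1$ and $r>0$, with probability at least $1-C_L/r^L$,
\[
|\hat\theta-\theta^0|^2\le r\Lambda\Big(\frac{|G|}T+d\Delta^2\Big).
\]
If \textup{(\textbf N)} holds and $S$ attains the minimum in \eqref{eq:GT}, the same is true for $\hat\theta^S$ with $|G|_T$ in place of $|G|$.
\end{corollary}

\begin{remark}
If $n\Delta^3\le1$, then $d\Delta^2\le d/T\le|G|_T/T$. If in addition $|G|/T\le\epsilon$, the corollary gives the bound $2r\Lambda\epsilon$. This is the conclusion \eqref{eq:old}, without $\mathbf C(r)$, without $n_0$, and with $C_L$ free of $d$. The theorem is also informative when $d$ is arbitrarily large compared with $T$, since the average loss $\mathcal R(\hat\theta)/|G|$ is of order $1/T+\Delta^2$. If $n\le T^M$ and $n\Delta^2\le1$, then \eqref{eq:alpha} gives the faster rate $|G|/n$ for $\hat\alpha$.
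\end{remark}

\begin{remark}
We have $d\le|G|_T\le\min(|G|,dT)$, and $|G|_T=|G|$ if each node meets at most $T-1$ edges. Suppose instead that $k$ hubs are linked to all nodes and there are no other edges. Then $|G|\asymp kd$, while $|G|_T\le d+kT$. For $k\asymp\sqrt d$ and $T\le\sqrt d$ the gain is a factor of order $\sqrt d$. One minimum-cut computation finds a set $S$ that attains \eqref{eq:GT} up to a factor $4$; see \eqref{eq:cut}.
\end{remark}

\section{Minimax Optimality on Every Graph}\label{sec:lower}

The next bound holds for each fixed graph, and it allows the estimator to see the whole path.

\begin{theorem}\label{thm:lower}
Consider model \eqref{eq:hop} with $\alpha_i=1$ for all $i$. For every directed graph $G$, every $T\ge1$ and every estimator $\hat B$ based on $(X_t)_{t\le T}$,
\[
\sup_{B\in\mathcal B(G)}\E_B|\hat B-B|^2\ge\frac{|G|_T}{64\,T}.
\]
\end{theorem}

Together with Theorem~\ref{thm:upper} and Proposition~\ref{prop:ex}, it determines the minimax rate.

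\begin{corollary}
In model \eqref{eq:hop}, observed at $t_0,\dots,t_n$ with $n\Delta^3\le1$,
\[
\frac{|G|_T}{64\,T}\le\inf_{\tilde\theta}\sup_{\theta\in\Theta}\E_\theta|\tilde\theta-\theta|^2\le C\,\frac{|G|_T}{T}
\]
for every directed graph $G$, where $C$ depends only on $\phi$ and $\psi$. The upper bound is attained by $\hat\theta^S$, with $S$ a minimizer in \eqref{eq:GT}.
\end{corollary}

\section{Conclusions}\label{sec:concl}

Conditions on single nodes and edges, together with a Lipschitz drift, suffice to control the quasi-likelihood estimator of an N-SDE at every sample size. The graph enters the optimal rate only through $|G|_T$. Some questions remain. We do not know whether the estimator with $S=\emptyset$ attains $|G|_T/T$, or whether the weights $\Lambda_i$ are optimal when they are unbounded. The lower bound concerns freely varying edge parameters, and models with many shared parameters may admit faster rates.

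\section{Proofs}\label{sec:proofs}

We write $Z=\cO(a)$ if $\|Z\|_q\le C_qa$ for every $q\ge1$. Put $\kappa=1/(4M)$. We use two standard facts.

The first is Sobolev's inequality. On a box $D$ of dimension at most $2M$, with sides in $[1/M,M]$,
\begin{equation}\label{eq:sob}
\sup_D|g|\le C\big(\|g\|_{L^{2M+1}(D)}+\|\nabla g\|_{L^{2M+1}(D)}\big),\qquad g\in C^1(D).
\end{equation}
Hence, if a random field and its gradient are $\cO(a)$ at each point of $D$, uniformly, then the supremum of the field is $\cO(a)$.

The second is Rosenthal's inequality for mixing sequences \cite[Section 1.4]{doukhan}, which does not require stationarity. If centered variables $Y_l$ are uniformly $\cO(1)$ and have strong mixing coefficients at most $Ce^{-u/C}$ at lag $u$, then $\sum_{l\le N}Y_l=\cO(\sqrt N)$.

\subsection{Preliminary estimates}

\begin{lemma}\label{lem:rows}
For $\beta\in\Theta^\beta$, every row sum and every column sum of the array $(|\beta_{ij}-\beta^0_{ij}|^2)_{(i,j)\in\bar E}$ is at most $5M^3$.
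\end{lemma}

\begin{proof}
By \ref{A1}, the Jacobian of $b(\cdot,\beta)-b(\cdot,\beta^0)$ has operator norm at most $2M$. Its rows and columns therefore have squared length at most $4M^2$. Its entry at $(i,j)\in E$ is $\partial_yb_{ij}(\cdot,\beta_{ij})-\partial_yb_{ij}(\cdot,\beta_{ij}^0)$. Applying $\Pb$ and \ref{A6} bounds the off-diagonal sums by $4M^3$. The diagonal term is at most $M^3$, by the size of its box.
\end{proof}

\begin{lemma}\label{lem:lln}
Let $(i,j)\in\bar E$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $Y_k$ is determined by $(X^{ij}_t)_{t_k\le t\le t_k+1}$ and $Y_k=\cO(1)$ uniformly in $k$, then $n^{-1}\sum_k(Y_k-\E Y_k)=\cO(T^{-1/2})$.
\item Let $\varphi,\tilde\varphi$ be among $a_i,b_{ii}$ and, if $j\ne i$, $b_{ij},\partial_yb_{ij}$. Then
\[
\sup_{\vartheta,\vartheta'}\big|(\Pn-\Pb)\big[\partial_\vartheta\varphi(\cdot,\vartheta)\,\partial_\vartheta\tilde\varphi(\cdot,\vartheta')^\top\big]\big|=\cO(T^{-1/2}).
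\]
\item For each $\varphi$ in \ref{A6}, outside an event of probability at most $C_LT^{-L}$ for every $L$,
\begin{equation}\label{eq:emp}
\Pn\big(\varphi(\cdot,\vartheta)-\varphi(\cdot,\vartheta^0)\big)^2\ge2\kappa|\vartheta-\vartheta^0|^2\quad\text{for all }\vartheta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The $\lceil T\rceil$ variables $\Delta\sum_{k:\,l\le t_k<l+1}(Y_k-\E Y_k)$ are $\cO(1)$ and are determined by $X^{ij}$ on $[l,l+2]$. By \ref{A4} and Rosenthal's inequality their sum is $\cO(\sqrt T)$. This is (a). Part (b) follows from (a), \ref{A2}, \ref{A5} and \eqref{eq:sob}.

For (c), write $\varphi(\cdot,\vartheta)-\varphi(\cdot,\vartheta^0)$ as an integral of $\partial_\vartheta\varphi$ along a segment. The left side of \eqref{eq:emp} then differs from its mean by at most $|\vartheta-\vartheta^0|^2$ times the supremum in (b). The mean is at least $4\kappa|\vartheta-\vartheta^0|^2$, so Markov's inequality gives the claim.
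\end{proof}

\paragraph{Notation for one node.}
Fix $i\notin S$, and put $J=N_i\setminus S$, $\bar J=J\cup\{i\}$ and $p=|\bar J|$. For $u=(u_j)_{j\in\bar J}$ such that each $\beta^0_{ij}+u_j$ lies in its box, let
\[
f_j(x,u_j)=b_{ij}(x^{ij},\beta^0_{ij}+u_j)-b_{ij}(x^{ij},\beta^0_{ij}),\qquad F_u=\sum_{j\in\bar J}f_j(\cdot,u_j).
\]
Write $u_J=(u_j)_{j\in J}$ and
\[
|u|_*^2=\frac{|u_i|^2}{\Lambda_J}+|u_J|^2,\qquad \Lambda_J=1+\sum_{j\in J}\lambda_{ij}^2\le\min(\Lambda_i,Cp).
\]
Let $\mathcal U$ be the set of such $u$ with $|u|^2\le5M^3$. By Lemma~\ref{lem:rows}, it contains every $u$ that arises from $\Theta^\beta$.

\paragraph{Random rounding.}
Put $\eta=(T+p)^{-1/2}$. Each scalar coordinate of $u$ ranges over an interval containing $0$. Take as its grid the multiples of $\eta$ in that interval, together with the two endpoints. Let $\mathcal V$ be the set of points of the product grid with $|v|\le R_0:=4M^{3/2}$. For $\tau>0$, the inequality $\sum_{l\in\mathbb Z}e^{-\tau l^2}\le1+\sqrt{\pi/\tau}$ gives
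\begin{equation}\label{eq:count}
\sum_{v\in\mathcal V}e^{-\tau T|v|_*^2}\le e^{\tau pR_0^2}\sum_{v\in\mathcal V}e^{-\tau|v|_*^2/\eta^2}
\le e^{\tau pR_0^2}\big(3+\sqrt{\pi/\tau}\big)^{Mp}\Lambda_J^{M/2}\le e^{C_\tau p}.
\end{equation}
In particular,
\begin{equation}\label{eq:card}
\log|\mathcal V|\le\tau R_0^2T+C_\tau p .
\end{equation}

Given $u\in\mathcal U$, round its coordinates independently to adjacent grid points, so that the result $U$ has mean $u$. Write $\E_\circ$ for expectation over the rounding alone. Since $|U-u|^2\le Mp\eta^2\le M$, we have $U\in\mathcal V$. Also
\begin{equation}\label{eq:round1}
|u_J|^2\le\E_\circ|U_J|^2,\qquad T\,\E_\circ|U|_*^2\le T|u|_*^2+Mp .
\end{equation}
Let $K_j(x)=(1+|x^{ij}|)^M$. By \ref{A2} and Taylor's formula,
\[
\Var_\circ f_j(x,U_j)\le C\eta^2K_j(x)^2,\qquad |\E_\circ f_j(x,U_j)-f_j(x,u_j)|\le C\eta^2K_j(x).
\]
The blocks $U_j$ are independent, so $\E_\circ F_U^2\le2F_u^2+C(\eta^2+p\eta^4)\sum_jK_j^2$. Since $p\eta^2\le1$ and $T\eta^2\le1$, it follows that for all $u\in\mathcal U$,
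\begin{equation}\label{eq:round2}
T\,\E_\circ\Pn F_U^2\le2T\,\Pn F_u^2+Z_0,\qquad Z_0=C\sum_{j\in\bar J}\Pn K_j^2=\cO(p).
\end{equation}

\subsection{Curvature}

Fix $v\in\mathcal V$ with $v_J\ne0$. For $j\in J$ put $\omega_j=|v_j|/|v_J|$ and $g_j(x)=\partial_{x_j}f_j(x,v_j)/|v_J|$. Put $g_j=0$ for $j\notin J$. By \ref{A2}, $g_j$ is bounded by $M\omega_j$ and is $M\omega_j$-Lipschitz in $x^{ij}$. In particular $|g|\le M$. Define
\[
\osc(x,z)=\sum_{j\in J}\omega_j^2\min\big(|z^{ij}-x^{ij}|^2,1\big).
\]

\begin{lemma}\label{lem:ball}
There are $h_1,\gamma,c_0\in(0,1]$, depending only on $M$, with the following property. If $0<h\le h_1$ and $X$ starts from a point $x$ with $|g(x)|^2\ge\kappa$, then
\[
P_x\Big(|F_v(X_h)|\ge c_0\sqrt h\,|v_J|\ \text{ or }\ \osc(x,X_h)>\gamma\Big)\ge\frac16 .
\]
\end{lemma}

\begin{proof}
We push the neighbors of $i$ in the direction $\nu=g(x)/|g(x)|$, leaving node $i$ unchanged. For $\varepsilon,h\in(0,1]$, let $\delta$ solve
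\[
\de\delta^j_t=\varepsilon h^{-1/2}\nu_j\de t+\big(\sigma_j(X^j_t+\delta^j_t)-\sigma_j(X^j_t)\big)\de W^j_t,\qquad\delta_0=0 .
\]
Then $\delta^j=0$ for $j\notin J$, and in particular $\delta^i=0$. Gronwall's lemma and It\^o's isometry give
\begin{equation}\label{eq:delta}
\sup_{t\le h}\E|\delta_t|^2\le C\varepsilon^2h,\qquad \E|\delta_h-\varepsilon\sqrt h\,\nu|^2\le C\varepsilon^2h^2 .
\end{equation}

The process $Y=X+\delta$ satisfies $\de Y=(b(Y)+z)\de t+\sigma(Y)\de W$, where $z=\varepsilon h^{-1/2}\nu+b(X)-b(Y)$. By \ref{A1}, \ref{A3} and \eqref{eq:delta}, $\E\int_0^h|\sigma(Y)^{-1}z|^2\de t\le C\varepsilon^2$. Stop $z$ when this integral reaches a level $N$. Girsanov's theorem gives a measure $Q_N$ with $\mathrm{KL}(P\,\|\,Q_N)\le C\varepsilon^2$, under which $W$ plus the stopped integral of $\sigma(Y)^{-1}z$ is a Brownian motion. The solution of \eqref{eq:model} driven by this process has the law of $X$ under $Q_N$, and it equals $Y$ up to the stopping time. By Pinsker's inequality, letting $N\to\infty$, the laws of $X_h$ and $Y_h$ are within $C\varepsilon$ in total variation. Fix $\varepsilon$ so that this is at most $1/4$.

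Since $\delta^i=0$, we have $F_v(Y_h)-F_v(X_h)=|v_J|\langle\delta_h,\bar g\rangle$, where $\bar g=\int_0^1g(X_h+s\delta_h)\de s$. The bounds on the $g_j$ give $|\bar g|\le M$ and
\[
|\bar g-g(x)|\le2M\sqrt{\osc(x,X_h)}+M|\delta_h| .
\]
Put $R=|\delta_h|+|\delta_h-\varepsilon\sqrt h\,\nu|/(\varepsilon\sqrt h)$. Then
\[
\langle\delta_h,\bar g\rangle\ge\varepsilon\sqrt h\,\Big(\sqrt\kappa-2M\sqrt{\osc(x,X_h)}-MR\Big),
\]
and $\E R^2\le Ch$ by \eqref{eq:delta}. Choose $h_1$ so that $P(MR>\sqrt\kappa/4)\le1/4$ for $h\le h_1$. Set $\gamma=\kappa/(64M^2)$, $c_0=\varepsilon\sqrt\kappa/4$ and $r=c_0\sqrt h\,|v_J|$.

If $\osc(x,X_h)\le\gamma$ and $MR\le\sqrt\kappa/4$, then $F_v(Y_h)-F_v(X_h)\ge2r$, so one of the two values has modulus at least $r$. The total variation bound now gives
\[
\tfrac34-P\big(\osc(x,X_h)>\gamma\big)\le2P\big(|F_v(X_h)|\ge r\big)+\tfrac14 .
\]
Hence one of these two probabilities is at least $1/6$.
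\end{proof}

By \ref{A3} and \ref{A5}, there is $C_0\ge1$ with $\E|X^{ij}_{t+h}-X^{ij}_t|^2\le C_0h$ for $h\le1$. Put $\pi_0=\kappa/M^2$, and fix a constant $h_0\in(0,h_1/2]$ such that
\begin{equation}\label{eq:h0}
2h_0(1+2C_0/\gamma)\le\pi_0/24 .
\end{equation}

\begin{lemma}\label{lem:curv}
If $\Delta\le h_0$, there is $Z=\cO(p)$ such that $T|u|_*^2\le CT\,\Pn F_u^2+Z$ for all $u\in\mathcal U$.
\end{lemma}

\begin{proof}
Let $c_1\in(0,1]$ be a constant to be chosen. If $p>c_1T$, the choice $Z=5M^3T$ suffices. So assume $p\le c_1T$. Put $m=\lceil h_0/\Delta\rceil$ and $h=m\Delta\in[h_0,2h_0]$. Let $\Omega_1$ be the event that \eqref{eq:emp} holds for $b_{ii}$ and for all $\partial_yb_{ij}$, $j\in J$, and that
\[
\frac1n\sum_k\min\big(|X^{ij}_{t_k+h}-X^{ij}_{t_k}|^2,1\big)\le2C_0h\qquad\text{for all }j\in J .
\]
Since $p\le T$, Lemma~\ref{lem:lln} and a union bound give $P(\Omega_1^c)\le C_LT^{-L}$ for every $L$.

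\textit{Step 1: grid points.} Fix $v\in\mathcal V$ with $v_J\ne0$. Let $A_k$ be the event of Lemma~\ref{lem:ball}, with $(X_{t_k},X_{t_k+h})$ in place of $(x,X_h)$. By the Markov property, $P(A_k\mid\mathcal F_{t_k})\ge1/6$ whenever $|g(X_{t_k})|^2\ge\kappa$.

The variables $D_k=\mathbf 1_{A_k}-P(A_k\mid\mathcal F_{t_k})$ are martingale differences along each residue class modulo $m$. Hoeffding's lemma within each class and H\"older's inequality across classes give $\E\exp(-\lambda\sum_kD_k)\le\exp(\lambda^2mn/8)$ for $\lambda>0$. Since $n/m=T/h\ge T$,
\[
P\Big(\sum_kD_k\le-\pi_0n/24\Big)\le e^{-c_2T},\qquad c_2=2(\pi_0/24)^2 .
\]
Use \eqref{eq:card} with $\tau R_0^2=c_2/4$, and choose $c_1$ so that $C_\tau c_1\le c_2/4$. Then the event $\Omega_2$ that $\sum_kD_k>-\pi_0n/24$ for all such $v$ has probability at least $1-e^{-c_2T/2}$.

Work on $\Omega=\Omega_1\cap\Omega_2$. Summing \eqref{eq:emp} over $j\in J$ gives $\Pn|g|^2\ge2\kappa$. As $|g|\le M$, a fraction at least $\pi_0$ of the indices $k$ satisfy $|g(X_{t_k})|^2\ge\kappa$. So $A_k$ occurs for a fraction at least $\pi_0/6-\pi_0/24=\pi_0/8$.

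Discard the indices with $\osc(X_{t_k},X_{t_k+h})>\gamma$, which form a fraction at most $2C_0h/\gamma$. Discard also the last $m$ indices, a fraction at most $h$. By \eqref{eq:h0}, a fraction at least $\pi_0/12$ remains. For these indices $k+m<n$ and $|F_v(X_{t_{k+m}})|\ge c_0\sqrt{h_0}\,|v_J|$. Thus, on $\Omega$,
\[
|v_J|^2\le C\,\Pn F_v^2\qquad\text{for all }v\in\mathcal V .
\]

\textit{Step 2: edge parameters.} Apply this inequality to the rounding $U$ of $u$ and take $\E_\circ$. By \eqref{eq:round1} and \eqref{eq:round2}, on $\Omega$,
\begin{equation}\label{eq:edges}
T|u_J|^2\le CT\,\Pn F_u^2+CZ_0\qquad\text{for all }u\in\mathcal U .
\end{equation}

\textit{Step 3: the momentum parameter.} By Lemma~\ref{lem:lln}(b), $|\Pn(f_if_j)|\le(\lambda_{ij}+\zeta_j)|u_i||u_j|$ for $j\in J$, where $\zeta_j=\cO(T^{-1/2})$ does not depend on $u$. Also $f_i^2=f_iF_u-\sum_{j\in J}f_if_j$ and $f_iF_u\le(f_i^2+F_u^2)/2$. So on $\Omega$,
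\[
\kappa|u_i|^2\le\tfrac12\Pn f_i^2\le\tfrac12\Pn F_u^2+|u_i||u_J|\big(\sqrt{\Lambda_J}+|\zeta|\big).
\]
Since $|u_J|\le C$, this gives $|u_i|^2/\Lambda_J\le C(\Pn F_u^2+|u_J|^2+|\zeta|^2)$. Together with \eqref{eq:edges}, the lemma follows with $Z=C(Z_0+T|\zeta|^2+T\mathbf 1_{\Omega^c})=\cO(p)$.
\end{proof}

\subsection{The contrast of one node}

It\^o's formula for $(t_{k+1}-t)b_i(X_t)$ gives
\begin{equation}\label{eq:dec}
X^i_{t_{k+1}}-X^i_{t_k}-\Delta\,b^S_i(X_{t_k})=\xi_k+\Delta\rho_k,\qquad \xi_k=\int_{t_k}^{t_{k+1}}H_t\cdot\de W_t ,
\end{equation}
where, with $\mathbf e_i$ the $i$th coordinate vector,
\begin{align*}
H_t&=\sigma_i(X^i_t)\mathbf e_i+(t_{k+1}-t)\,\sigma(X_t)\nabla b_i(X_t),\\
\rho_k&=(b_i-b^S_i)(X_{t_k})+\frac1\Delta\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,\mathcal Ab_i(X_t)\de t .
\end{align*}
By \ref{A1} and \ref{A3}, $|H_t|\le C$ and $\big||H_t|^2-a_i(X^i_t)\big|\le C\Delta$.

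Put $\Pi_i=\Delta\sum_k\rho_k^2$. Let $\tilde x$ be $x$ with its coordinates in $S$ set to zero. By (\textbf N), $b^S_i(x)=b_i(\tilde x)$ for $i\notin S$. So \ref{A1} gives $\sum_{i\notin S}(b_i-b_i^S)^2(x)\le M^2\sum_{j\in S}x_j^2$. By \ref{A5},
\begin{equation}\label{eq:Pi}
\sum_{i\notin S}\Pi_i=\cO\big(T|S|+Td\Delta^2\big),\qquad\text{and}\qquad \Pi_i=\cO(T\Delta^2)\ \text{ if }S=\emptyset .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $w_k(\alpha_i)=1/a_i(X^i_{t_k},\alpha_i)$. For each $\varepsilon\in(0,1]$ there is $Z=\cO(p)$, with constants depending also on $\varepsilon$, such that for all $\alpha_i$ and all $u\in\mathcal U$,
\[
\Big|\sum_kw_k(\alpha_i)F_u(X_{t_k})\xi_k\Big|\le\varepsilon T\big(\Pn F_u^2+|u|_*^2\big)+Z .
\]
\end{lemma}

\begin{proof}
First take any $\mathcal F_{t_k}$-measurable weights with $|w_k|\le C$, and let $I(u)=\sum_kw_kF_u(X_{t_k})\xi_k$. For fixed $v$, the variable $I(v)$ is the terminal value of a continuous martingale whose bracket is at most $C_1T\,\Pn F_v^2$. With $\lambda=\varepsilon/C_1$, the exponential supermartingale gives
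\[
\E\exp\Big\{\lambda\Big(\pm I(v)-\frac\varepsilon2T\,\Pn F_v^2\Big)\Big\}\le1 .
\]
Let
\[
Z_1=\max_{v\in\mathcal V}\Big\{|I(v)|-\frac\varepsilon2T\,\Pn F_v^2-\varepsilon T|v|_*^2\Big\}.
\]
This is nonnegative, because $0\in\mathcal V$. By \eqref{eq:count}, $\E e^{\lambda Z_1}\le2e^{C_\varepsilon p}$, so $Z_1=\cO(p)$.

Next write $I(u)=\sum_{j\in\bar J}I_j(u_j)$, where $I_j(u_j)=\sum_kw_kf_j(X_{t_k},u_j)\xi_k$. The Burkholder--Davis--Gundy inequality and \eqref{eq:sob} give $\sup|\nabla I_j|=\cO(\sqrt T)$. So every rounding $U$ of $u$ satisfies
\[
|I(u)-I(U)|\le Z_2:=\sqrt M\,\eta\sum_{j\in\bar J}\sup|\nabla I_j|=\cO(p).
\]
Bound $|I(U)|$ using $Z_1$, take $\E_\circ$, and apply \eqref{eq:round1} and \eqref{eq:round2}. For all $u\in\mathcal U$ we get
\begin{equation}\label{eq:fixedw}
|I(u)|\le\varepsilon T\big(\Pn F_u^2+|u|_*^2\big)+Z_0+Z_1+Z_2+Mp .
\end{equation}

By \ref{A3}, this applies to the weights $w_k(\alpha_i)$ and to each of their first partial derivatives, for every fixed $\alpha_i$. The remainders in \eqref{eq:fixedw} are continuous in $\alpha_i$, uniformly $\cO(p)$, and free of $u$. Their $L^{2M+1}(\mathrm d\alpha_i)$ norms are therefore $\cO(p)$. Now apply \eqref{eq:sob} in $\alpha_i$ for each $u$, and replace $\varepsilon$ by $\varepsilon/C$.
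\end{proof}

\begin{lemma}\label{lem:contrast}
If $\Delta\le h_0$, there are nonnegative $Z_i'=\cO(p)$ and $Z_i''=\cO(1+n\Delta^2+nT^{-M})$ with the following property. For all $\alpha_i$ and all $\beta\in\Theta^\beta$, with $u=(\beta_{ij}-\beta_{ij}^0)_{j\in\bar J}$,
\begin{align}
\ell_i(\alpha_i,\beta)-\ell_i(\alpha_i,\beta^0)&\ge cT|u|_*^2-Z_i'-C\Pi_i,\label{eq:cb}\\
\ell_i(\alpha_i,\beta^0)-\ell_i(\alpha_i^0,\beta^0)&\ge cn|\alpha_i-\alpha_i^0|^2-Z_i''-C\Pi_i.\label{eq:ca}
\end{align}
\end{lemma}

\begin{proof}
Write $F_k=F_u(X_{t_k})$. By \eqref{eq:dec}, the left side of \eqref{eq:cb} is
\[
\sum_kw_k(\alpha_i)\Big(\frac\Delta2F_k^2-F_k\xi_k-\Delta F_k\rho_k\Big)
\ge\frac{T}{4M^2}\Pn F_u^2-\Big|\sum_kw_k(\alpha_i)F_k\xi_k\Big|-M^2\Pi_i .
\]
Lemma~\ref{lem:curv}, and Lemma~\ref{lem:noise} with a small enough constant $\varepsilon$, give \eqref{eq:cb}.

For \eqref{eq:ca}, put $\chi_k=\xi_k^2/\Delta-a_i(X^i_{t_k})$. Then $\chi_k=\cO(1)$, since $H$ is bounded. By \ref{A2} and \ref{A5}, $\mathcal Aa_i(X_t)=\cO(1)$. It\^o's isometry and It\^o's formula for $a_i(X^i_t)$ therefore give $\E[\chi_k\mid\mathcal F_{t_k}]=\cO(\Delta)$. By Burkholder's inequality and \eqref{eq:sob},
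\[
\Xi:=\Big|\sum_k\chi_k\Big|+\sup_{\alpha_i}\Big|\sum_k\chi_k\nabla w_k(\alpha_i)\Big|=\cO(\sqrt n+n\Delta).
\]
Let $y_k=w_k(\alpha_i)/w_k(\alpha_i^0)\in[M^{-4},M^4]$ and $z=|\alpha_i-\alpha^0_i|\le C$. Twice the left side of \eqref{eq:ca} equals
\[
\sum_k(y_k-1-\log y_k)+\sum_k\big(\chi_k+2\xi_k\rho_k+\Delta\rho_k^2\big)\big(w_k(\alpha_i)-w_k(\alpha_i^0)\big).
\]

The first sum is at least $cn\,\Pn(a_i(\cdot,\alpha_i)-a_i(\cdot,\alpha_i^0))^2$. Hence it is at least $c_3nz^2-Cn\mathbf 1_A$, where $A$ is the event that \eqref{eq:emp} fails for $a_i$. By Lemma~\ref{lem:lln}(c), $n\mathbf 1_A=\cO(nT^{-M})$.

For the second sum we use the three bounds
\[
|w_k(\alpha_i)-w_k(\alpha_i^0)|\le Cz,\qquad
2Cz|\xi_k\rho_k|\le\varepsilon z^2\frac{\xi_k^2}{\Delta}+C_\varepsilon\Delta\rho_k^2,\qquad
\sum_k\frac{\xi_k^2}\Delta\le M^2n+\Xi .
\]
They show that its modulus is at most
\[
Cz\,\Xi+\varepsilon M^2nz^2+C_\varepsilon\Pi_i\le2\varepsilon M^2nz^2+C_\varepsilon\big(\Xi^2/n+\Pi_i\big).
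\]
Choose $\varepsilon\le1$ with $2\varepsilon M^2\le c_3/2$. Then \eqref{eq:ca} holds with $Z_i''=C(\Xi^2/n+n\mathbf 1_A)$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:rows}, $\mathcal R_i\le C$ on $\Theta$. All three bounds are therefore trivial if $\Delta>h_0$, and we assume $\Delta\le h_0$. By the same lemma, the blocks that have an index in $S$ contribute at most $C|S|$ to the loss.

For $i\notin S$, write $p_i$ for the value of $p$ at node $i$, and $\hat u^{(i)}$ for the vector $u$ given by $\hat\beta^S$. Then $\sum_{i\notin S}p_i=|G-S|$. Since $(\hat\alpha^S,\beta^0)\in\Theta$, we have $\ell^S(\hat\theta^S)\le\ell^S(\hat\alpha^S,\beta^0)$. Summing \eqref{eq:cb} and using \eqref{eq:Pi},
\begin{equation}\label{eq:fb}
cT\sum_{i\notin S}|\hat u^{(i)}|_*^2\le\sum_{i\notin S}(Z_i'+C\Pi_i)=\cO\big(|G-S|+T|S|+Td\Delta^2\big).
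\end{equation}
We also have $\ell^S(\hat\theta^S)\le\ell^S(\theta^0)$. Summing both \eqref{eq:cb} and \eqref{eq:ca},
\[
cn\sum_{i\notin S}|\hat\alpha^S_i-\alpha_i^0|^2\le\sum_{i\notin S}(Z_i'+Z_i''+C\Pi_i)=\cO\big(|G-S|+T|S|+nd\Delta^2+ndT^{-M}\big).
\]
As $T\le n$, this proves \eqref{eq:alpha}.

Now $dT^{-M}\le d/T\le|G-S|/T+|S|$ and $\Lambda_J\le\Lambda_i$. So \eqref{eq:alpha} and \eqref{eq:fb} give \eqref{eq:main}. Finally, if $\Theta$ is a product over the nodes, then $\hat\theta$ minimizes each $\ell_i$ separately. The same argument without the sums over $i$ gives \eqref{eq:node}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Take $[-1,1]$ as the box of each $B_{ij}$. Conditions \ref{A1}--\ref{A3} and (\textbf N) are immediate. For the others we use a standard semigroup argument; see \cite{bgl}. Let $(P_t)$ be the semigroup of $X$.

\textit{Poincar\'e inequality and mixing.} Let $\mathcal J_t$ be the derivative of the flow in the initial point. By It\^o's formula, $\frac{\mathrm d}{\mathrm dt}\E|\mathcal J_tv|^2\le(-4+2+1)\E|\mathcal J_tv|^2$. Hence $|\nabla P_tf|^2\le e^{-t}P_t|\nabla f|^2$ for $f\in C_c^\infty$. The function $y(s)=\Var P_{t-s}f(X_s)$ satisfies $y(0)=0$ and $y'(s)=\E|\sigma\nabla P_{t-s}f|^2(X_s)$. Since $\sigma_i\le2$, integration gives
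\begin{equation}\label{eq:poinc}
\Var f(X_t)\le4\,\E|\nabla f(X_t)|^2 .
\end{equation}
This extends to smooth $f$ such that $f$ and $\nabla f$ grow polynomially.

Since $\sigma_i\ge1/2$, inequality \eqref{eq:poinc} at time $s$ gives $y'\ge y/16$. Therefore
\[
\Var\E[f(X_t)\mid\mathcal F_{t-u}]\le e^{-u/16}\Var f(X_t),
\]
and by density this holds whenever $f(X_t)\in L^2$. The Markov property and the Cauchy--Schwarz inequality now give \ref{A4}.

\textit{Moments.} Apply \eqref{eq:poinc} to $(f-\E f(X_t))^{q/2}$ and use induction over $q=2,4,8,\dots$. This yields $\|f(X_t)-\E f(X_t)\|_q\le C_q\|\,|\nabla f(X_t)|\,\|_q$. The processes $X$ and $-X$ have the same law, so odd functions of $X_t$ are centered. The functions $x_i$ and $b_i$ are odd and have bounded gradients, so they are $\cO(1)$ at $X_t$. The function
\[
\mathcal Ab_i=-2b_i+\sum_jB_{ij}\big(\phi'(x_j)b_j+\tfrac12a_j(x_j)\phi''(x_j)\big)
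\]
is odd as well. It satisfies $|\nabla\mathcal Ab_i|^2\le C(1+\sum_jB_{ij}^2b_j^2)$, and $\sum_jB_{ij}^2\le1$. This proves \ref{A5}.

\textit{Identifiability.} We have $|a_i(x,\alpha_i)-a_i(x,\alpha_i^0)|\ge|\alpha_i-\alpha^0_i|$. Since $\E(X^j_t)^2\le4$ and $\phi'>0$, we have $\Pb\,\phi'(x_j)^2\ge c$. Next, $m(t)=\E(X^i_t)^2$ satisfies $m'\ge1/4-C\sqrt m$, so $m(t)\ge c$ for $t\ge1/4$. At least half of $t_0,\dots,t_{n-1}$ lie in this range. The Paley--Zygmund inequality then gives $\Pb\,\phi(x_i)^2\ge c$. This proves \ref{A6}.

Finally, \eqref{eq:poinc} applied to $\sum_jv_j\phi(x_j)$ shows that the matrix $(\Pb[\phi(x_i)\phi(x_j)])_{i,j}$ has operator norm at most $4$. Its rows have squared length at most $16$, so $\Lambda\le17$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{Step 1: a large subgraph of small degree.} Let $k=\lceil T\rceil$. Join a source to $d$ row vertices, and $d$ column vertices to a sink, by arcs of capacity $k$. For each $(i,j)\in\bar E$, join row $i$ to column $j$ by an arc of capacity $1$. An integral maximum flow selects a set $\mathcal H\subset\bar E$ with at most $k$ elements in each row and each column. By the max-flow min-cut theorem, there are $S_1,S_2\subset V$ with
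\[
|\mathcal H|=k(|S_1|+|S_2|)+\big|\{(i,j)\in\bar E:\ i\notin S_1,\ j\notin S_2\}\big| .
\]
Moreover $|\mathcal H|\le|G-S'|+2k|S'|$ for every $S'\subset V$. So, with $S=S_1\cup S_2$,
\begin{equation}\label{eq:cut}
|G|_T\le|G-S|+T|S|\le|\mathcal H|\le4|G|_T .
\end{equation}

\textit{Step 2: a prior.} For $B$ supported on $\mathcal H$, let
\[
Q=\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}.
\]
This matrix is positive definite exactly when $\|B\|_{\rm op}<1$. On that convex subset of $\mathbb R^{\mathcal H}$ take the probability density $\varpi\propto(\det Q)^N$, where $N=k+2\le4T$. Put $R=Q^{-1}$.

Fix $l\le2d$, and let $z\in\mathbb R^s$, $s\le k$, collect the free entries in row $l$ of $Q$. If $s=0$, then $R_{ll}=1$. Otherwise, condition on all the other free entries. The Schur complement formula gives
\[
\det Q=\det Q^{(l)}\cdot(1-z^\top Az),\qquad R_{ll}=(1-z^\top Az)^{-1}.
\]
Here $Q^{(l)}$ is $Q$ without row and column $l$, and $A$ is a positive definite principal submatrix of its inverse. The conditional density of $z$ is thus proportional to $(1-z^\top Az)_+^N$. Passing to polar coordinates for $A^{1/2}z$ shows that $1/R_{ll}$ has the law $\mathrm{Beta}(N+1,s/2)$. Since $s\le N-1$,
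\[
\E_\varpi R_{ll}^2=\frac{(N+s/2)(N-1+s/2)}{N(N-1)}\le\frac94 .
\]

For $e=(i,j)\in\mathcal H$, write $j'=d+j$ and $\partial_e=\partial/\partial B_{ij}$. Because $R$ is positive definite,
\[
-\partial_e^2\log\varpi=2N\big(R_{ii}R_{j'j'}+R_{ij'}^2\big)\le2N\big(R_{ii}^2+R_{j'j'}^2\big).
\]
On each line in the direction $e$, the density is a polynomial on an interval, and it vanishes to order at least three at both ends. Integration by parts therefore gives
\begin{equation}\label{eq:fisher}
\E_\varpi(\partial_e\log\varpi)^2=-\E_\varpi\,\partial_e^2\log\varpi\le9N\le36T .
\end{equation}

\textit{Step 3: the van Trees argument.} Let $L_B$ be the Girsanov density of the path under $B$ with respect to its law under $B=0$. It is the exponential of a quadratic polynomial in $B$. Under $B$,
\[
\partial_e\log L_B=\int_0^T\frac{\phi(X^j_t)}{\psi(X^i_t)}\de W^i_t ,
\]
and by \eqref{eq:poinc} this has second moment at most $4T$.

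We may assume $|\hat B_e|\le1$. For each path, integration by parts in $B_e$ gives
\[
\int(\hat B_e-B_e)\,\partial_e(\varpi L_B)\de B=\int\varpi L_B\de B .
\]
Integrate over the path. Under the joint law of $B$ and $X$, the Cauchy--Schwarz inequality and \eqref{eq:fisher} yield
\[
1=\E\big[(\hat B_e-B_e)(\partial_e\log\varpi+\partial_e\log L_B)\big]\le\|\hat B_e-B_e\|_2\,(6+2)\sqrt T .
\]
Each $e\in\mathcal H$ therefore contributes at least $1/(64T)$ to the Bayes risk. The prior is supported in $\mathcal B(G)$, and $|\mathcal H|\ge|G|_T$ by \eqref{eq:cut}. The theorem follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{as} E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.
\bibitem{app} C. Amorino, F. Pina and M. Podolskij. Sampling effects on Lasso estimation of drift functions in high-dimensional diffusion processes. arXiv:2408.08638, 2024.
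\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{cmp} G. Cio\l ek, D. Marushkevych and M. Podolskij. On Lasso estimator for the drift function in diffusion models. arXiv:2209.05974, 2022.
\bibitem{cv} V. Courgeau and A. E. D. Veraart. Likelihood theory for the graph Ornstein--Uhlenbeck process. \emph{Stat. Inference Stoch. Process.} 25, 2022.
\bibitem{enet} A. De Gregorio, D. Frisardi, F. Iafrate and S. Iacus. Adaptive Elastic-Net estimation for sparse diffusion processes. arXiv:2412.16659, 2024.
\bibitem{dj} N. Dexheimer and N. Jeszka. Sparse estimation for high-dimensional L\'evy-driven Ornstein--Uhlenbeck processes from discrete observations. arXiv:2603.06176, 2026.
\bibitem{dm} B. Djehiche and O. Mazhar. Non asymptotic estimation lower bounds for LTI state space models with Cram\'er--Rao and van Trees. arXiv:2109.08582, 2021.
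\bibitem{doukhan} P. Doukhan. \emph{Mixing: Properties and Examples}. Lecture Notes in Statistics 85, Springer, 1994.
\bibitem{ercan} E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.
\bibitem{gl} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{ii} F. Iafrate and S. M. Iacus. Ergodic network stochastic differential equations. arXiv:2412.17779, 2024.
\bibitem{lrs} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{liv} G. V. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding. arXiv:1811.07038, 2018.
\bibitem{sim} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
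\bibitem{yoshida} N. Yoshida. Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63, 2011.
\bibitem{zc} Y. Zheng and G. Cheng. Finite time analysis of vector autoregressive models under linear restrictions. arXiv:1811.10197, 2018.
\bibitem{nar} X. Zhu, R. Pan, G. Li, Y. Liu and H. Wang. Network vector autoregression. \emph{Ann. Statist.} 45, 2017.
\bibitem{zsm} I. Ziemann, H. Sandberg and N. Matni. Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311, 2022.
\end{thebibliography}

\end{document}
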